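\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Convergence Proof for Decentralized Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Huang and Ma introduced three algorithms, DBO, DBOGT and DSBO, for nonconvex-strongly-convex bilevel optimization over a network. We give a short, self-contained analysis of them. The deterministic rates $\cO(K^{-2/3})$ and $\cO(1/K)$, for homogeneous and heterogeneous data, follow from one inequality that bounds the hypergradient error by the increments of the outer iterates. For the stochastic algorithm, we show that the stated rate $\cO(K^{-1/2})$ fails for the hypergradient estimators as printed. We prove that rate after small changes to the estimators that keep the stated loop lengths.
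\end{abstract}

\section{Introduction}
In a bilevel problem, the objective is evaluated at the solution of a second optimization problem. When the data of both levels are spread over $n$ agents who talk only to their neighbors, the problem reads
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x\in\R^p}\quad&\Phi(x)=\frac1n\sum_{i=1}^n f_i(x,y^*(x)), &&\text{(upper level)}\\
\text{s.t.}\quad&y^*(x)=\argmin_{y\in\R^q}\ g(x,y),\qquad g=\frac1n\sum_{i=1}^n g_i. &&\text{(lower level)}
\end{aligned}
\end{equation}
Chen, Huang and Ma \cite{CHM} proposed three algorithms for \eqref{eq:problem} and stated a rate for each (their Theorems 3.1--3.3). Their analysis has 35 lemmas and six cases, and it imports the convergence of the inner solvers. This note addresses the following question.
\begin{center}
\emph{How little does one need to know about the inner loops to obtain these rates?}
\end{center}
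Our results are as follows.
\begin{itemize}
\item We prove the two deterministic theorems of \cite{CHM} in full, including their dependence on the condition number. The inner loops approximate a single Lipschitz map of the agents' iterates. In the $\ell_2$ norm over agents and iterations, their error is bounded by an affine function of the increments of those iterates. One scalar inequality then settles all four deterministic cases.
\item We show that the stochastic theorem is false as printed, for both types of data. We prove its rate, with the stated $\eta_x$, $\eta_y$ and loop lengths, for repaired estimators. We also find the exact rate, $\log K/\sqrt K$, of the printed Neumann estimator.
\item The three theorems need seven lemmas. No lemma of \cite{CHM} and no convergence theorem for a decentralized method is assumed. Beyond calculus, we quote only two classical facts on conjugate gradients.
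\end{itemize}
All references to \cite{CHM} concern the arXiv version of June 2022. We have not compared it with the later journal version.

\subsection{Related work}
\textbf{Bilevel optimization.} The Lipschitz estimates for hypergradients and the randomly truncated Neumann estimator come from \cite{GW}. Warm starts and the summed Neumann estimator are analyzed in \cite{JYL}. Our stochastic proof borrows from \cite{CSY} the use of smoothness of the lower-level solution map. It was pointed out in \cite[Appendix A]{CBG} that the variance of the truncated estimator depends on its length. Proposition~\ref{prop:lower}(b) turns that observation into a lower bound for DSBO. Zhou et al.\ \cite{Zhou} use unsquared error recursions for a single agent, as we do in Lemma~\ref{lem:inner}.

\textbf{Decentralized optimization.} Our deterministic argument is of small-gain type. Such arguments prove linear rates for gradient tracking \cite{NOS}, for dynamic inexact oracles \cite{Han} and for single-agent bilevel methods \cite{LPCW}. Here the loop is closed by the negative term of the nonconvex descent inequality, which is also retained in \cite{Lian}. Lemma~\ref{lem:gt} is a compact version of the analyses in \cite{QL,PN}. The study of decentralized gradient descent through a penalized problem goes back at least to \cite{YLY}.

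The later analyses of \eqref{eq:problem} that we know, such as \cite{DMYY,Kong,SPARKLE}, concern other algorithms. The closest deterministic one \cite{DMYY} obtains $\cO(1/K)$ for a single-loop method from a Lyapunov function with nine terms.

\section{Preliminaries}
\textbf{Notation.} A \emph{stack} $A=(a_1,\dots,a_n)$ has one block per agent. We set
\[
\langle A,A'\rangle=\frac1n\sum_i\langle a_i,a_i'\rangle,\qquad \|A\|^2=\langle A,A\rangle,\qquad \bar A=\frac1n\sum_i a_i,\qquad A^\perp=A-\bar A .
\]
A vector is identified with the constant stack, and $(WA)_i=\sum_jw_{ij}a_j$. Matrix-valued iterates carry the Frobenius norm, and other matrices the spectral norm. At stacks $(X,Y)$ we write $H_i=\nabla_y^2g_i(x_i,y_i)$, $J_i=\nabla_{xy}g_i(x_i,y_i)$ and $F(X,Y)=(\nabla_yg_i(x_i,y_i))_i$.

The assumptions are those of \cite{CHM}.

\begin{assumption}\label{as:lip}
Each $f_i$, $\nabla f_i$, $\nabla g_i$, $\nabla^2g_i$ is Lipschitz, with respective constants $L_{f,0}$, $L_{f,1}$, $L_{g,1}$, $L_{g,2}$. Put $L=\max\{L_{f,1},L_{g,1}\}$.
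\end{assumption}
\begin{assumption}\label{as:sc}
Each $g_i(x,\cdot)$ is $\mu$-strongly convex. Put $\kappa=L/\mu$.
\end{assumption}
\begin{assumption}\label{as:W}
$W$ is symmetric and doubly stochastic, and $\rho:=\|W-\frac1n\mathbf 1\mathbf 1^{\mathsf T}\|<1$. Put $\delta=1-\rho$.
\end{assumption}
\begin{assumption}[Homogeneous case only]\label{as:hom}
The lower-level data are identically distributed, so that $g_i=g$ for all $i$.
\end{assumption}
\begin{assumption}[Stochastic case only]\label{as:var}
Samples of $\nabla f_i$, $\nabla g_i$, $\nabla^2g_i$ are unbiased, with variances at most $\sigma_f^2$, $\sigma_{g,1}^2$, $\sigma_{g,2}^2$.
\end{assumption}

As in the proofs of \cite{CHM}, all agents start from one point $x_0$, the gap $\Phi_0=\Phi(x_0)-\inf\Phi$ is finite, and distinct oracle calls use independent samples. Hats denote samples. Define
\[
G=(1+\kappa)L_{f,0},\qquad \ell_0=(1+\kappa)\Big(L+\frac{L_{f,0}L_{g,2}}{\mu}\Big),\qquad \ell=(1+\kappa)\ell_0,\qquad \bar\gamma=\frac{\mu\delta^3}{36(L^2+2\sigma_{g,2}^2)},
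\]
with $\sigma_{g,2}=0$ in the deterministic case. Orders in $\kappa$ treat the Lipschitz constants, $\rho$, $\Phi_0$ and the initial errors as fixed. Thus $G=\cO(\kappa)$, $\ell_0=\cO(\kappa^2)$ and $\ell=\cO(\kappa^3)$.

\section{The Algorithms}
We recall the algorithms in stacked form. At outer step $k$ the agents hold $X_k$, with mean $\bar x_k$. They take $T$ lower-level steps from $Y_{k-1}$ to obtain $Y_k$, form a hypergradient estimate $h_k$ at $(X_k,Y_k)$, and update $X_k$. The quantity to be bounded is
\[
\cG_K=\frac1{K+1}\sum_{k=0}^K\E\|\nabla\Phi(\bar x_k)\|^2 .
\]

\subsection{Jacobian-Hessian-Inverse Product oracle}
Given local maps $F_i$, gradient tracking seeks the zero of $\sum_iF_i$ by
\begin{equation}\label{eq:gt}
Z^{(t+1)}=WZ^{(t)}-\gamma_tU^{(t)},\qquad U^{(t+1)}=WU^{(t)}+\hat F^{(t+1)}-\hat F^{(t)},\qquad U^{(0)}=\hat F^{(0)},
\end{equation}
where $\hat F^{(t)}$ is $F(Z^{(t)})=(F_i(Z_i^{(t)}))_i$ or a sample of it. The JHIP oracle runs $N$ steps of \eqref{eq:gt} with $F_i(Z)=H_iZ-J_i^{\mathsf T}$, from a fixed $Z^{(0)}$. Its target is $Z^*=\bar H^{-1}\bar J^{\mathsf T}$.

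\subsection{Hypergradient estimate}
\begin{itemize}
\item \textbf{Case 1: deterministic, homogeneous.} Here $h_i=\nabla_xf_i-J_iv_i$. The vector $v_i$ results from $N$ conjugate gradient (CG) steps on $H_iv=\nabla_yf_i$, started at the previous $v_i$.
\item \textbf{Case 2: stochastic, homogeneous.} Here $h_i=\hat\nabla_xf_i-\hat J_iA_i\hat\nabla_yf_i$. With $\Pi_j=\prod_{l=1}^j(I-\epsilon\hat H_i^{(l)})$ and $M'$ uniform on $\{0,\dots,M-1\}$, we consider
\[
A_i=\epsilon M\,\Pi_{M'}\quad\text{(truncated)},\qquad\qquad A_i=\epsilon\sum_{j=0}^{M-1}\Pi_j\quad\text{(summed)}.
\]
The first is the estimator of \cite{CHM}, with $M'$ indexed as in the computation in its Lemma A.32. Each costs at most $M$ Hessian-vector products.
\item \textbf{Case 3: heterogeneous.} Here $h_i=\nabla_xf_i-[Z_i^{(N)}]^{\mathsf T}\nabla_yf_i$, with $Z^{(N)}$ from the JHIP oracle. In the stochastic case all derivatives are sampled.
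\end{itemize}

\subsection{Deterministic decentralized bilevel optimization}\label{sec:dbo}
DBO updates $X_{k+1}=WX_k-\eta_xh_k$. We now specify its inner loops, together with two constants $\Lambda\ge\ell$ and $c_0$ that do not depend on $K$ or $\eta_x$.

\emph{If Assumption~\ref{as:hom} holds}, the lower-level step is $Y\leftarrow Y-\eta_yF(X_k,Y)$. Take any $0<\eta_y\le2/(\mu+L)$ and any $T,N\ge1$. Let $e_0=\|Y_0-y^*(x_0)\|$, let $r_0$ be $L$ times the norm of the CG error at $k=0$, and put
\begin{gather*}
\theta=\max\Big\{(1-\eta_y\mu)^T,\ \min\Big\{\sqrt{1-1/\kappa},\ 2\sqrt\kappa\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N\Big\}\Big\}<1,\\
\Lambda=\frac{4\ell}{(1-\theta)^2},\qquad c_0=\frac{3\ell_0e_0+r_0}{(1-\theta)^2}.
\end{gather*}
In \cite{CHM} the choice $T,N=\Theta(\log\kappa)$ hides the contraction rates of the solvers. Its Lemmas A.8, A.20 and A.25 require $(1-\frac{2\eta_y\mu L}{\mu+L})^T<\min\{\frac13,\kappa^{-5}\}$ and $(\frac{\sqrt\kappa-1}{\sqrt\kappa+1})^{2N}<\frac1{8\kappa}$. Since $(1-\eta_y\mu)^2\le1-\frac{2\eta_y\mu L}{\mu+L}$, these imply the weaker condition
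\begin{equation}\label{eq:acc}
\theta\le1/\sqrt2,\qquad(1-\eta_y\mu)^T\le1/\kappa .
\end{equation}
Under \eqref{eq:acc} we have $\Lambda=\cO(\ell)$. Also $c_0=\cO(\kappa)$, because $e_0=\cO(1/\kappa)$ and $\|H_i^{-1}\nabla_yf_i\|\le L_{f,0}/\mu$.

\emph{If Assumption~\ref{as:hom} does not hold}, the lower-level loop is \eqref{eq:gt} for $F(X_k,\cdot)$ with stepsize $\eta_y$, and JHIP uses $\gamma_t=\gamma$. Take constants $\eta_y,\gamma\in(0,\bar\gamma]$ and $T,N\ge C_1\log(K+1)$, where $C_1$ is large enough and independent of $K$. Put $\Lambda=\ell$ and $c_0=1$.

\begin{theorem}\label{thm:dbo}
Suppose Assumptions~\ref{as:lip}--\ref{as:W} hold. In both cases, DBO with $\eta_x\le\delta/(9\Lambda)$ satisfies
\[
\cG_K\le\frac{2\Phi_0}{\eta_x(K+1)}+\frac{4\eta_x^2\ell^2G^2}{\delta^2}+\frac{4(2c_0+G)^2}{K+1}.
\]
Moreover, with \eqref{eq:acc} in the homogeneous case, $\eta_x=\Theta(K^{-1/3}n^{-1/3}\kappa^{-8/3})$ gives $\cG_K=\cO(n^{1/3}\kappa^{8/3}K^{-2/3})$ for all $K\ge1$.
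\end{theorem}

The displayed bound shows that \eqref{eq:acc} can be dropped for large $K$. It also shows that removing $n$ from the stepsize removes it from the rate.

\subsection{Deterministic decentralized bilevel optimization with gradient tracking}
DBOGT has the same inner loops. Starting from $U_{-1}=h_{-1}=0$, it updates
\[
U_k=WU_{k-1}+h_k-h_{k-1},\qquad X_{k+1}=WX_k-\eta_xU_k .
\]

\begin{theorem}\label{thm:dbogt}
Suppose Assumptions~\ref{as:lip}--\ref{as:W} hold. In both cases of Section~\ref{sec:dbo}, DBOGT with $\eta_x\le\delta^2/(18\Lambda)$ satisfies
\[
\cG_K\le\frac{2\Phi_0}{\eta_x(K+1)}+\frac{2(2c_0+G)^2}{K+1}.
\]
In particular, with \eqref{eq:acc} in the homogeneous case, one may take $\eta_x=\Theta(\kappa^{-3})$, and then $\cG_K=\cO(1/K)$.
\end{theorem}

\subsection{Decentralized stochastic bilevel optimization}
DSBO updates $X_{k+1}=WX_k-\eta_xh_k$ with a stochastic $h_k$. Its lower-level step is $Y\leftarrow\tilde WY-\eta_y\hat F(X_k,Y)$, where $\tilde W=I$ under Assumption~\ref{as:hom} and $\tilde W=W$ otherwise. We keep $\eta_y$ constant, as in the statement of \cite[Theorem 3.3]{CHM}.

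\begin{theorem}\label{thm:dsbo}
Suppose Assumptions~\ref{as:lip}--\ref{as:W} and~\ref{as:var} hold. Let $\eta_x,\eta_y=\Theta(K^{-1/2})$ and $T\ge1$ satisfy
\begin{equation}\label{eq:ratio}
8\ell\eta_x\le\lambda:=1-(1-\eta_y\mu)^T .
\end{equation}
\begin{itemize}
\item If Assumption~\ref{as:hom} holds, fix $0<\epsilon\le\min\{1/L,\ \mu/(\mu^2+\sigma_{g,2}^2)\}$ and take $M=\Theta(\log K)$ with $4\epsilon\mu M\ge\log K$. Then $\cG_K=\cO(1/\sqrt K)$ for the summed estimator, and $\cG_K=\cO(\log K/\sqrt K)$ for the truncated one.
\item If Assumption~\ref{as:hom} does not hold, take nonincreasing $\gamma_t\in(0,\bar\gamma]$ with $\mu\sum_{t<N}\gamma_t\ge\log K$, for example $\gamma_t=\bar\gamma$ and $N=\Theta(\log K)$. Then $\cG_K=\cO(1/\sqrt K)$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:ratio} holds for every $T\ge1$ when $\eta_x\le\mu\eta_y/(8\ell)$. When $T=\Theta(\sqrt K)$, it holds automatically for large $K$. Both choices of $T$ in \cite{CHM} are therefore covered.

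The theorem departs from \cite[Theorem 3.3]{CHM} in three ways, all inside the estimator:
\begin{enumerate}
\item The rate without a logarithm needs the summed Neumann estimator.
\item With $N=\Theta(\log K)$, a $K$-independent schedule $\gamma_t=\cO(1/t)$ is excluded.
\item There is a second bound on $\epsilon$.
\end{enumerate}
Section~\ref{sec:ex} shows that the printed choices fail in the first two respects. Without the third, the second moment of the estimator can grow exponentially in $M$, as it does for scalar $\hat H=\mu\pm\sigma_{g,2}$ with large $\sigma_{g,2}$. The second bound on $\epsilon$ can be dropped if all samples satisfy $0\preceq\hat H_i\preceq LI$.

\section{Examples}\label{sec:ex}
Let $p=q=1$, $x_0=0$ and
\[
f_i(x,y)=y-x-\cos x,\qquad g_i(x,y)=\tfrac12(y-x)^2+a_iy,\qquad \textstyle\sum_ia_i=0,
\]
with exact derivatives. Then $\mu=1$, $L=2$, $y^*(x)=x$ and $\Phi(x)=-\cos x$. Assumption~\ref{as:hom} holds when all $a_i$ vanish. The estimates $h_k$ do not depend on $Y_k$, so $T$ and $\eta_y$ play no role.

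\begin{proposition}\label{prop:lower}
Run DSBO on this example with $\eta_x=\Theta(K^{-1/2})$ and $K$ large.
\begin{itemize}
\item[(a)] JHIP with $Z^{(0)}=0$ and $0<\gamma_t\le\frac12$ gives $\cG_K\ge\frac14\exp(-4\sum_{t<N}\gamma_t)$. In particular, $\gamma_t=\cO(1/t)$ and $N=\Theta(\log K)$ give $\cG_K\ge(\log K)^{-\cO(1)}$.
\item[(b)] The truncated estimator with fixed $0<\epsilon<1/L$ and any $M=\Theta(\log K)$ gives $\cG_K=\Omega(\log K/\sqrt K)$.
\end{itemize}
\end{proposition}

\section{Conclusion}
The deterministic rates of \cite{CHM} depend on the inner loops only through Lemma~\ref{lem:inner}, so they hold for any inner solver that satisfies it. The stochastic rate holds once the estimator has bounded second moment and bias $\cO(K^{-1/4})$. Neither argument needs a uniform bound on the heterogeneity of the lower-level gradients. We have not optimized the dependence on the spectral gap.

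\appendix
\section{Convergence analysis}
We use the following notation.
\begin{itemize}
\item $\eta=\eta_x$ and $Q_k=X_k^\perp$, so $Q_0=0$. For the analysis, the algorithms run through step $k=K$.
\item $\Delta A_k=A_k-A_{k-1}$, with $X_{-1}=X_0$ and $h_{-1}=0$.
\item $\tn{A}=(\sum_{k=0}^K\|A_k\|^2)^{1/2}$ for a sequence of stacks or numbers.
\item $\E_k$ conditions on everything up to and including $Y_k$, and $m_k=\E_k\bar h_k$.
\item $C$ is a constant that may change between occurrences. It never depends on $K$, the loop lengths or an iteration index.
\end{itemize}
We also use three elementary facts. First, for $0\le\theta<1$, the triangle inequality gives
\begin{equation}\label{eq:filter}
0\le a_k\le\theta a_{k-1}+b_k\ \ (k\ge0),\quad a_{-1}=0\qquad\Longrightarrow\qquad\tn a\le\frac{\tn b}{1-\theta}.
\end{equation}
If the recursion holds only for $k\ge1$, we add $a_0$ to the numerator. Second, convexity gives
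\begin{equation}\label{eq:convex}
((1-\alpha)u+w)^2\le(1-\alpha)u^2+w^2/\alpha\qquad(0<\alpha\le1).
\end{equation}
Third, if $\mu I\preceq\nabla^2\varphi\preceq LI$ and $0<\gamma\le2/(\mu+L)$, then $\|I-\gamma\nabla^2\varphi\|\le1-\gamma\mu$. A gradient step on $\varphi$ is then a $(1-\gamma\mu)$-contraction.

We begin with the estimate that exact inner solvers would return. Let $P=I$ in the homogeneous case, and let $PA=\bar A$ otherwise. Define
\begin{gather*}
Y^*(X)=\argmin_{Y=PY}\ \sum_ig_i(x_i,y_i),\qquad \zeta(X)=\|F(X,Y^*(X))\|,\\
\Psi(X,Y)_i=\nabla_xf_i(x_i,y_i)-(PJ)_i\,(PH)_i^{-1}\nabla_yf_i(x_i,y_i),\qquad\Psi^*(X)=\Psi(X,Y^*(X)).
\end{gather*}
In the heterogeneous case, $Y^*(X_k)$ is the point $\tilde y_k^*$ of \cite{CHM}.

\begin{lemma}\label{lem:target}
We have $\|\Psi\|\le G$ and
\[
\|\Psi(X,Y)-\Psi(X',Y')\|\le\ell_0(\|X-X'\|+\|Y-Y'\|).
\]
The stack $(LH_i^{-1}\nabla_yf_i)_i$ obeys the same Lipschitz bound. The maps $Y^*$, $\zeta$, $\Psi^*$ are Lipschitz with constants $\kappa$, $2\kappa L$, $\ell$. Finally, $\nabla\Phi(x)=\overline{\Psi^*(x)}$, so $\|\nabla\Phi\|\le G$ and $\Phi$ is $\ell$-smooth.
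\end{lemma}
\begin{proof}
The first bound follows from $\|(PJ)_i\|\le L$ and $(PH)_i\succeq\mu I$. Let $d_i=\|(x_i,y_i)-(x_i',y_i')\|$. Changing one factor at a time and using $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, we find that block $i$ of $\Psi$ changes by at most
\[
(1+\kappa)\big(Ld_i+L_{f,0}L_{g,2}(Pd)_i/\mu\big).
\]
Likewise, $LH_i^{-1}\nabla_yf_i$ changes by at most $\kappa(L+L_{f,0}L_{g,2}/\mu)d_i$. Both Lipschitz bounds follow, since $\|Pd\|\le\|d\|$.

For $Y=Y^*(X)$ and $Y'=Y^*(X')$, optimality makes $F(X,Y)$ and $F(X',Y')$ orthogonal to $Y-Y'$. Hence
\[
\mu\|Y-Y'\|^2\le\langle F(X,Y)-F(X,Y'),Y-Y'\rangle=\langle F(X',Y')-F(X,Y'),Y-Y'\rangle\le L\|X-X'\|\|Y-Y'\|.
\]
So $Y^*$ is $\kappa$-Lipschitz, and the constants for $\zeta$ and $\Psi^*$ follow by composition. In both cases $Y^*(x)=y^*(x)$, and differentiating $\nabla_yg(x,y^*(x))=0$ gives the formula for $\nabla\Phi$.
\end{proof}

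\begin{lemma}\label{lem:descent}
For all three algorithms and $0\le j\le K$,
\[
\sum_{k\le j}\E\big(\|\nabla\Phi(\bar x_k)\|^2+\|m_k\|^2\big)\le\frac{2\Phi_0}\eta+\sum_{k\le j}\E\big(\|m_k-\nabla\Phi(\bar x_k)\|^2+\eta\ell\|\bar h_k\|^2\big).
\]
\end{lemma}
\begin{proof}
Since $W$ preserves means, $\bar U_k=\bar h_k$ in DBOGT, and $\bar x_{k+1}=\bar x_k-\eta\bar h_k$ in every case. By smoothness,
\[
\E_k\Phi(\bar x_{k+1})\le\Phi(\bar x_k)-\eta\langle\nabla\Phi(\bar x_k),m_k\rangle+\tfrac12\ell\eta^2\E_k\|\bar h_k\|^2 .
\]
Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, take expectations and sum.
\end{proof}

The next lemma covers the deterministic heterogeneous lower-level loop and both versions of JHIP.

\begin{lemma}\label{lem:gt}
In \eqref{eq:gt}, let $F_i=\nabla\varphi_i$ with $\mu I\preceq\nabla^2\varphi_i\preceq LI$, and let $\sum_iF_i(z^*)=0$. Let $\gamma_t\in(0,\bar\gamma]$ be nonincreasing. Suppose that, given the past, $\xi=\hat F^{(t)}-F(Z^{(t)})$ has mean zero and $\E\|\xi\|^2\le2\sigma_{g,2}^2(R^2+\|Z^{(t)}-z^*\|^2)$. Then
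\[
\E\|Z^{(N)}-z^*\|^2\le\exp\Big(-\frac\mu2\sum_{t<N}\gamma_t\Big)\Big(\|Z^{(0)}-z^*\|^2+\frac{\|F(z^*)\|^2}{L^2}\Big)+R^2 .
\]
Without noise we may take $R=0$.
\end{lemma}
\begin{proof}
Put $\gamma=\gamma_t$, $e=Z^{(t)}-z^*$, $s=U^{(t)}-\hat F^{(t)}+F(z^*)$ and $d=F(Z^{(t)})-F(z^*)$. Then $\|d\|\le L\|e\|$, and one step reads
\[
e^+=We-\gamma(s+d+\xi),\qquad s^+=Ws+(W-I)(d+\xi).
\]
Initially $s=F(z^*)$, so $\bar s=0$ throughout.

First set $\xi=0$. The mean of $Z^{(t)}$ takes a gradient step on $\frac1n\sum_i\varphi_i$, up to an error of norm at most $\gamma L\|e^\perp\|$. On stacks of mean zero, $W$ contracts by $\rho$. Hence \eqref{eq:convex} gives
\begin{align*}
\|\bar e^+\|^2&\le(1-\gamma\mu)\|\bar e\|^2+\gamma L\kappa\|e^\perp\|^2,\\
\|(e^+)^\perp\|^2&\le\rho\|e^\perp\|^2+2\gamma^2(\|s\|^2+L^2\|e\|^2)/\delta,\\
\|s^+\|^2&\le\rho\|s\|^2+4L^2\|e\|^2/\delta .
\end{align*}
Let $V_t=\|e\|^2+4\gamma_t^2\delta^{-2}\|s\|^2$. As $\gamma\mu\le\gamma L\kappa\le\delta/2$ and $\gamma_{t+1}\le\gamma$, these inequalities give
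\[
V_{t+1}\le(1-\gamma\mu)V_t+18\gamma^2L^2\delta^{-3}\|e\|^2 .
\]
Restoring the centered noise adds at most $17\gamma^2\delta^{-2}\E\|\xi\|^2$ in conditional expectation. The definition of $\bar\gamma$ therefore gives
\[
\E V_{t+1}\le(1-\gamma\mu/2)\,\E V_t+(\gamma\mu/2)R^2 .
\]
Iterate, and use $2\gamma_0/\delta\le1/L$.
\end{proof}

In JHIP we have $\|Z^*\|\le\kappa\sqrt p$ at every $(X,Y)$. The last bracket in Lemma~\ref{lem:gt} is therefore at most $C$ in every JHIP call.

The following lemma is all that the deterministic proofs use about the inner loops.

\begin{lemma}\label{lem:inner}
In DBO and DBOGT, let $S=\Lambda\tn{\Delta X}+c_0$. Then
\[
\tn{h-\Psi^*(X)}\le S,\qquad\text{and consequently}\qquad\tn{\Delta h}\le G+3S .
\]
\end{lemma}
\begin{proof}
Write $D=\tn{\Delta X}$ and $e_k=\|Y_k-Y^*(X_k)\|$. The first claim and Lemma~\ref{lem:target} give $\tn{\Delta h}\le G+\ell D+2S$, where $G$ accounts for $k=0$. This proves the second claim, since $\ell\le\Lambda$.

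\emph{Case 1: Assumption~\ref{as:hom} holds.} Both inner solvers multiply their Euclidean error by at most $\theta$. For gradient descent this is the contraction noted above. For CG with $\mu I\preceq H\preceq LI$ we use two classical facts: $N$ steps multiply the $H$-norm of the error by at most $2(\frac{\sqrt\kappa-1}{\sqrt\kappa+1})^N$ \cite[Section 5.1]{NW}, and the Euclidean error never increases \cite[Section 6]{HS}. The first CG step maps the error $u$ to $u-\alpha Hu$, where $\alpha=\|Hu\|^2/\langle u,H^3u\rangle\ge1/L$. Cauchy--Schwarz gives $\alpha\|Hu\|^2\le\langle u,Hu\rangle$, so $\|u-\alpha Hu\|^2\le(1-1/\kappa)\|u\|^2$. This yields both terms of the minimum in $\theta$.

Let $r_k$ be $L$ times the norm of the CG error at outer step $k$. For $k\ge1$ we have $\|\Delta Y_k\|\le e_k+e_{k-1}+\kappa\|\Delta X_k\|$. The warm starts and Lemma~\ref{lem:target} thus give
\[
e_k\le\theta e_{k-1}+\kappa\|\Delta X_k\|,\qquad r_k\le\theta r_{k-1}+\ell\|\Delta X_k\|+\ell_0(e_k+e_{k-1}).
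\]
Applying \eqref{eq:filter} to $r$ and then to $e$,
\[
\tn{h-\Psi^*(X)}\le\tn r+\ell_0\tn e\le\frac{r_0+\ell D+3\ell_0\tn e}{1-\theta}\le\frac{r_0+3\ell_0e_0+4\ell D}{(1-\theta)^2}=S .
\]

\emph{Case 2: Assumption~\ref{as:hom} does not hold.} Let $\vartheta=\max\{\exp(-\mu\eta_yT/4),\exp(-\mu\gamma N/4)\}$, which is at most $1/2$ for large $C_1$. Lemma~\ref{lem:gt} gives $\|h_k-\Psi(X_k,Y_k)\|\le C\vartheta$ and
\[
e_k\le\vartheta\big(e_{k-1}+\kappa\|\Delta X_k\|+\zeta(X_k)/L\big)\le\vartheta\big(e_{k-1}+C(1+\sqrt KD)\big).
\]
Here we used that $\zeta$ is Lipschitz and that $\|X_k-X_0\|\le\sqrt KD$. Since $e_{-1}$ is a constant, induction gives $e_k\le C\vartheta(1+\sqrt KD)$ for $k\ge0$. Hence
\[
\tn{h-\Psi^*(X)}\le C\vartheta(K+1)(1+D).
\]
This is at most $\ell D+1=S$ when $T,N\ge C_1\log(K+1)$ and $C_1$ is large enough.
\end{proof}

\begin{lemma}\label{lem:close}
In DBO or DBOGT, suppose that $\eta\Lambda\le1/9$ and that, for some $b\ge0$,
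\begin{equation}\label{eq:consensus}
\Lambda\tn{\Delta Q}\le\frac{G+3S}9,\qquad\ell\tn Q\le\frac{G+3S}9+b .
\end{equation}
Then $(K+1)\cG_K\le2\Phi_0/\eta+2(2c_0+G+b)^2$.
\end{lemma}
\begin{proof}
Since $\Delta X_k=-\eta\bar h_{k-1}+\Delta Q_k$, we have $S\le c_0+(\tn{\bar h}+G+3S)/9$. Thus $S\le\frac32c_0+\frac16(\tn{\bar h}+G)$. By Lemmas~\ref{lem:target} and~\ref{lem:inner},
\[
\tn{\bar h-\nabla\Phi(\bar x)}\le S+\ell\tn Q\le\tfrac29\tn{\bar h}+2c_0+G+b .
\]
Insert this in Lemma~\ref{lem:descent}, where now $m_k=\bar h_k$, and use $(u+w)^2\le2u^2+2w^2$. The coefficient of $\tn{\bar h}^2$ on the right is at most $\frac8{81}+\frac19<1$, so that term is absorbed by the left side.
\end{proof}

\subsection{Proof of the convergence of DBO}
We have $Q_{k+1}=WQ_k-\eta h_k^\perp$, and the increments $\Delta Q$, $\Delta h$ satisfy the same recursion. By \eqref{eq:filter} and Lemma~\ref{lem:inner},
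\[
\tn{\Delta Q}\le\frac\eta\delta(G+3S),\qquad\tn Q\le\frac\eta\delta\tn h\le\frac\eta\delta\big(S+G\sqrt{K+1}\big).
\]
If $\eta\le\delta/(9\Lambda)$, then \eqref{eq:consensus} holds with $b=\eta\ell G\sqrt{K+1}/\delta$. Lemma~\ref{lem:close} gives the bound in Theorem~\ref{thm:dbo}. If $\eta>\delta/(9\Lambda)$, we have instead $\cG_K\le G^2\le81\eta^2\Lambda^2G^2/\delta^2$. In either event the stated rate follows from $\Lambda G=\cO(\kappa^4)$ and $c_0+G=\cO(\kappa)$.\qed

\subsection{Proof of the convergence of DBOGT}
Now $Q_{k+1}=WQ_k-\eta U_k^\perp$ and $U_k^\perp=WU_{k-1}^\perp+\Delta h_k^\perp$. Two applications of \eqref{eq:filter} give
\[
\tfrac12\tn{\Delta Q}\le\tn Q\le\frac{\eta}{\delta^2}\tn{\Delta h}\le\frac\eta{\delta^2}(G+3S).
\]
If $\eta\le\delta^2/(18\Lambda)$, then \eqref{eq:consensus} holds with $b=0$. Lemma~\ref{lem:close} proves Theorem~\ref{thm:dbogt}.\qed

\subsection{Proof of the convergence of DSBO}
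Let $B=M$ for the truncated estimator and $B=1$ otherwise. Put $\omega=B/\sqrt K$ and $\beta=\eta_y$. We must show that $\cG_K\le C\omega$. Since $\cG_K\le G^2$, we may assume that $K$ is so large that $\omega\le1$ and $\beta\le\delta/(2L)$.

\begin{lemma}\label{lem:moments}
Under the hypotheses of Theorem~\ref{thm:dsbo},
\[
\|\E_kh_k-\Psi(X_k,Y_k)\|\le CK^{-1/4},\qquad\E_k\|h_k\|^2\le CB,\qquad\E\|Q_k\|^2\le CB/K .
\]
\end{lemma}
\begin{proof}
The third bound follows from the second by Minkowski's inequality, because $\|Q_k\|\le\eta\sum_{j<k}\rho^{k-1-j}\|h_j\|$. For the first two, the factors in $h_k$ are conditionally independent, so it suffices to treat $A_i$ or $Z^{(N)}$.

\emph{Case 1: Assumption~\ref{as:hom} holds.} Both versions of $A_i$ have mean $H_i^{-1}(I-(I-\epsilon H_i)^M)$, which is within $K^{-1/4}/\mu$ of $H_i^{-1}$. For a fixed vector $v$,
\[
\E\|(I-\epsilon\hat H_i)v\|^2\le\big((1-\epsilon\mu)^2+\epsilon^2\sigma_{g,2}^2\big)\|v\|^2\le(1-\epsilon\mu)\|v\|^2 .
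\]
(If $0\preceq\hat H_i\preceq LI$, the final bound follows from $(I-\epsilon\hat H_i)^2\preceq I-\epsilon\hat H_i$ alone.) Hence $\E\|\Pi_jv\|^2\le(1-\epsilon\mu)^j\|v\|^2$. For the summed estimator, Minkowski's inequality gives $\E\|A_iv\|^2\le4\|v\|^2/\mu^2$. For the truncated one, averaging over $M'$ gives $\E\|A_iv\|^2\le\epsilon M\|v\|^2/\mu$.

\emph{Case 2: Assumption~\ref{as:hom} does not hold.} The noise $(\hat H_i-H_i)Z_i-(\hat J_i-J_i)^{\mathsf T}$ satisfies the hypothesis of Lemma~\ref{lem:gt} with $R=(1+\kappa)\sqrt p$. Thus $\E_k\|Z^{(N)}\|^2\le C$. The maps $F_i$ are affine, so $\E_kZ^{(t)}$ follows the noiseless recursion. Lemma~\ref{lem:gt} with $R=0$ then gives $\|\E_kZ^{(N)}-Z^*\|\le CK^{-1/4}$.
\end{proof}

We compare $Y_k$ with the fixed point of the noiseless lower-level step. This treats both types of data at once.

\begin{lemma}\label{lem:fixed}
The map $Y\mapsto\tilde WY-\beta F(x,Y)$ is a $(1-\beta\mu)$-contraction. Its fixed point $\tilde Y(x)$ is $\kappa$-Lipschitz in $x$, has a $C$-Lipschitz derivative, and satisfies
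\[
\|\tilde Y(x)-y^*(x)\|\le C\beta(1+\|x-x_0\|).
\]
\end{lemma}
\begin{proof}
The Jacobian $\tilde W-\beta\operatorname{diag}(H_i)$ is symmetric, with spectrum in $[-\rho-\beta L,\,1-\beta\mu]$. As $\rho+\beta L\le1-\beta\mu$, the map is a contraction. Its fixed point solves
\begin{equation}\label{eq:fixed}
(I-\tilde W)\tilde Y+\beta F(x,\tilde Y)=0 .
\end{equation}
By the implicit function theorem, $\tilde Y$ has derivative $-A^{-1}\partial_xF$, where $A=(I-\tilde W)/\beta+\operatorname{diag}(H_i)\succeq\mu I$. This derivative has norm at most $\kappa$. The term containing $\beta$ cancels in $A(x)-A(x')$. The inverse identity used in Lemma~\ref{lem:target} therefore shows that the derivative is $C$-Lipschitz.

Let $e=\tilde Y(x)-y^*(x)$. In the homogeneous case $e=0$. Otherwise, pair \eqref{eq:fixed} with $e$. Since $F(x,\cdot)$ is monotone and $F(x,y^*(x))$ has mean zero, we get $\delta\|e^\perp\|^2\le\beta\zeta(x)\|e^\perp\|$. Averaging \eqref{eq:fixed} shows that $F(x,\tilde Y)$ also has mean zero, so
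\[
\mu\|\bar e\|\le\|\nabla_yg(x,y^*(x)+\bar e)\|\le L\|e^\perp\|.
\]
Hence $\|e\|\le(1+\kappa)\beta\zeta(x)/\delta$, and $\zeta$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dsbo}]
Let $\tilde Y_k=\tilde Y(\bar x_k)$, $\varepsilon_k=\E\|Y_k-\tilde Y_k\|^2$ and $\cM_j=\sum_{k=0}^j\E\|m_k\|^2$. Since $\lambda\ge\beta\mu$, we have $1/\lambda\le C\sqrt K$ and $\eta^2B\le C\lambda\omega$.

By Lemma~\ref{lem:fixed} and \eqref{eq:convex}, one lower-level step $Y\to Y^+$ satisfies
\[
\E\|Y^+-\tilde Y_k\|^2\le(1-\beta\mu)\,\E\|Y-\tilde Y_k\|^2+\beta\mu\big(\kappa^2\E\|Q_k\|^2+\beta\sigma_{g,1}^2/\mu\big).
\]
The last bracket is at most $C\omega$. After $T$ steps we obtain
\[
\varepsilon_k\le(1-\lambda)\,\E\|Y_{k-1}-\tilde Y_k\|^2+C\lambda\omega,
\]
and in particular $\varepsilon_0\le C$.

For $k\ge1$ let $d=\tilde Y_k-\tilde Y_{k-1}$. Lemmas~\ref{lem:moments} and~\ref{lem:fixed} give $\E\|d\|^2\le C\lambda\omega$. With Taylor's formula they also give $\|\E_{k-1}d\|\le\kappa\eta\|m_{k-1}\|+C\lambda\omega$. Expanding the square and conditioning in the cross term,
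\[
\E\|Y_{k-1}-\tilde Y_k\|^2\le(1+\lambda/2)\varepsilon_{k-1}+(2/\lambda)\,\E\|\E_{k-1}d\|^2+\E\|d\|^2 .
\]
Therefore $\varepsilon_k\le(1-\lambda/2)\varepsilon_{k-1}+4\kappa^2\eta^2\lambda^{-1}\E\|m_{k-1}\|^2+C\lambda\omega$. Summing and using \eqref{eq:ratio}, we get for $j\le K$
\begin{equation}\label{eq:track}
2\ell_0^2\sum_{k\le j}\varepsilon_k\le\frac{16\ell^2\eta^2}{\lambda^2}\cM_j+CK\omega\le\tfrac12\cM_j+CK\omega .
\end{equation}

Split each $\bar h_j$ into $m_j$ and a martingale difference. This gives
\[
\E\|\bar x_k-x_0\|^2\le2\eta^2k(\cM_{k-1}+CB)\le C(\cM_{k-1}+B).
\]
Lemmas~\ref{lem:target}, \ref{lem:moments} and~\ref{lem:fixed} now yield
\begin{align*}
\E\|m_k-\nabla\Phi(\bar x_k)\|^2&\le2\ell_0^2\varepsilon_k+C\big(K^{-1/2}+\E\|Q_k\|^2+\E\|\tilde Y_k-y^*(\bar x_k)\|^2\big)\\
&\le2\ell_0^2\varepsilon_k+C\omega+C\cM_{k-1}/K .
\end{align*}
Insert this and \eqref{eq:track} in Lemma~\ref{lem:descent}. Since $\eta\,\E\|\bar h_k\|^2\le C\omega$ and $1/\eta\le CK\omega$,
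\[
\sum_{k\le j}\E\|\nabla\Phi(\bar x_k)\|^2+\tfrac12\cM_j\le CK\omega+\frac CK\sum_{k<j}\cM_k\qquad(0\le j\le K).
\]
Fix this $C$. By induction on $j$, the right side is at most $CK\omega(1+2C/K)^j\le C\exp(2C)K\omega$. Taking $j=K$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
In the example $H_i=1$, $J_i=-1$, $\nabla_xf_i=\sin x-1$ and $\nabla_yf_i=1$.

(a) All agents have the same $x$- and $Z$-iterates, and $Z^{(N)}=w-1$, where
\[
w=\prod_{t<N}(1-\gamma_t)\ge\exp\Big(-2\sum_{t<N}\gamma_t\Big).
\]
Thus $x_{k+1}=x_k-\eta(\sin x_k-w)$. For $\eta\le1$ this map is nondecreasing and preserves $[0,\arcsin w]\subset[0,2w]$. Telescoping gives
\[
\frac1{K+1}\sum_{k=0}^K\sin x_k=w-\frac{x_{K+1}}{\eta(K+1)}\ge\frac w2
\]
for large $K$. By Jensen's inequality, $\cG_K\ge w^2/4$.

(b) Now $h_{i,k}=\sin x_{i,k}-1+\epsilon M(1-\epsilon)^{M'}$. Put $w=(1-\epsilon)^M$ and $s_k=\sin\bar x_k$. The random term has mean $1-w$. Its second moment is at least $\epsilon^2M$, from the event $M'=0$. Also $|h_{i,k}|\le M$, so $\|Q_k\|\le\eta M/\delta$. Hence
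\[
m_k=s_k-w+\cO(\eta M),\qquad(\epsilon^2M-1)/n\le\E_k\bar h_k^2\le M^2 .
\]
Consider the bounded functions $v(x)=\frac12\sin2x$ and $u(x)=\sin^2x$. They satisfy $v'=1-2u$, $|v''|\le2$, $|u'|\le2|\sin x|$, $u''=2-4u$ and $|u'''|\le4$. For large $K$, Taylor's formula gives
\begin{align*}
\E_kv(\bar x_{k+1})-v(\bar x_k)&\ge-\eta(1-2s_k^2)m_k-\eta^2M^2\ge\eta(w-3|s_k|)-\cO(M^2/K),\\
\E_ku(\bar x_{k+1})-u(\bar x_k)&\ge-2\eta|s_km_k|+\eta^2(1-2s_k^2)\E_k\bar h_k^2-\eta^3M^3\\
&\ge\eta^2\epsilon^2M/n-\eta(5s_k^2+w^2)-\cO(1/K).
\end{align*}
Take expectations, sum over $k\le K$ and divide by $\eta(K+1)$. We obtain
\[
w\le3\sqrt{\cG_K}+\cO(M^2/\sqrt K),\qquad5\cG_K+w^2\ge\eta\epsilon^2M/n-\cO(1/\sqrt K).
\]
Together these give $23\,\cG_K\ge\eta\epsilon^2M/n-\cO(1/\sqrt K)$, so $\cG_K=\Omega(\log K/\sqrt K)$.\qed

\end{document}
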